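# Policy-based Primal-Dual Methods for Concave CMDP: Slow Multipliers Fail, Fast Multipliers Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified primal-dual policy gradient method (PDPG) with soft-max policies for Constrained Markov Decision Processes (CMDPs) whose objective and constraints are concave in the occupancy measure. The usual prescription is to update the Lagrange multiplier much more slowly than the policy. We prove that this prescription fails. On an explicit CMDP with five states, two actions and one linear constraint, PDPG started from the uniform policy is trapped near a suboptimal cycle for every sufficiently small constant dual step-size, and also for standard two-time-scale schedules. Its average optimality gap stays near $2/3$, and no mixture of the trapped iterates is nearly feasible and nearly optimal. The failure survives sampling noise and perturbations of the problem. We then prove that exchanging the two time scales repairs the method. For every smooth concave CMDP and almost every strictly feasible constraint threshold, the last iterate converges almost surely to the set of global optima. No regularizer, projection of the logits, or invertibility assumption is needed. A random pessimistic term removes the exceptional thresholds and makes all sufficiently late iterates feasible.

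## 1 Introduction

Exploration, imitation and many other tasks in Reinforcement Learning (RL) amount to maximizing a concave function of the state-action occupancy measure. Adding concave safety constraints gives a *Concave CMDP*, which contains the classical CMDP [2] as its linear case. The basic policy-based algorithm for this problem is PDPG. It performs gradient ascent on the Lagrangian in the policy parameter, with step-size $\alpha_t$, and projected descent in the multiplier, with step-size $\beta_t$.

It is customary to take $\beta_t\ll\alpha_t$, so that the policy can respond optimally to the current multiplier [8, 10, 25]. In this regime, Ying et al. [28] prove that the average optimality gap and constraint violation of PDPG are $\mathcal O(T^{-1/3})$. Their proof assumes that the occupancy measure has a uniformly Lipschitz local inverse, a condition meant to cover the soft-max policy. We show that no fully expressive soft-max class with Lipschitz logits satisfies it (Proposition 3.2). This leaves the underlying question open: *does PDPG with soft-max policies solve CMDPs?*

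The answer depends on which variable moves faster.

| Setting | Multiplier | Step-sizes | Outcome |
|---|---|---|---|
| Exact | Slow | constant, $\beta/\alpha$ small | Constant optimality gap |
| Exact or sample-based | Slow | $0<u<v<1$, $t_0$ large | Constant optimality gap, with high probability |
| Exact or sample-based | Fast | $0<v<u\le1$ | Last iterate converges to the global optimum, almost surely |

**Table 1.** Summary of results, where $\alpha_t\propto(t+t_0)^{-u}$ and $\beta_t\propto(t+t_0)^{-v}$. The first two rows concern one fixed linear CMDP and all nearby problems. The last row concerns every smooth concave CMDP, for almost every threshold.

Each direction has its own obstacle. Oscillation alone does not prove failure, because primal-dual cycles often average to an optimal solution. A fast multiplier, on the other hand, yields only stationarity by standard arguments, and the soft-max gradient vanishes at every deterministic policy. Our contributions are as follows.

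- **A slow multiplier fails (Theorem 4.2).** We construct an attracting cycle whose convex hull misses the optimum and which is reached from any fixed initial logits. With the step-sizes of [28], the average optimality gap tends to $2/3$.
- **A fast multiplier converges (Theorem 4.8).** To our knowledge, this is the first global convergence theorem for unmodified soft-max PDPG without an invertibility assumption, even for linear CMDPs. It concerns the last iterate, a guarantee that [28] lists as an open direction.
- **Zero violation (Theorem 5.1).** After a small random tightening of the constraints, the result applies to every strictly feasible instance, and only finitely many iterates are infeasible.

### 1.1 Related work

**RL with General Utilities.** Hidden concavity was exploited in [29]. The local invertibility condition comes from [30] and is also used in [5, 28]. Without constraints and with a linear objective, soft-max policy gradient converges globally [1, 20], also with sampled gradients [22], but it can take exponential time [15].

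**CMDP.** The two-time-scale analyses [8, 10, 25] keep the policy parameter in a compact set, so our example does not contradict them. Average-iterate convergence is known for natural policy gradient and for projected gradient with direct parameterization [13]. Oscillation of primal-dual iterates is well documented [21, 24]. Existing last-iterate guarantees change the algorithm through optimism, regularization or penalties [12, 17, 18, 27].

**Learning dynamics.** Cycles in hidden bilinear games appear in [26], and slow forgetting as an obstacle to last-iterate convergence appears in [9]. Our cycle is in the spirit of Shapley's example for fictitious play [23]. The change of variables behind it is a one-dimensional case of the correspondence between reparameterized gradient descent and mirror descent [3]. A fast dual variable is used in [16] to find stationary points of minimax problems. Our positive result begins with the differential inclusion method [7, 11]. Exponentials of logits have previously served as potentials for gradient bandits [6].

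### 1.2 Notations

We write $[x]_+=\max\{x,0\}$, and $\mathcal P_U$ denotes Euclidean projection onto $U$. The expectation conditional on the history before iteration $t$ is $\mathbb E_t$. A function of the occupancy measure is also viewed as a function of the policy.

### 1.3 Organizations

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the two main theorems, Section 5 treats zero constraint violation, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 Problem Formulation

**Concave CMDP.** Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$ of full support. For a stationary policy $\pi$, define
$$\lambda^\pi(s,a)=\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s,a_k=a\mid\pi),\qquad d^\pi(s)=\sum_a\lambda^\pi(s,a)\ge\rho(s).$$
These occupancy measures form a polytope $\Lambda$. The problem is
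$$f^\star=\max_{\lambda\in\Lambda}f(\lambda)\quad\text{s.t.}\quad g(\lambda)=(g_1(\lambda),\dots,g_n(\lambda))\ge0.\tag{2.1}$$
The functions $f$ and $g_i$ are concave and continuously differentiable on an open convex set containing $\{\lambda\ge0:\|\lambda\|_1\le(1-\gamma)^{-1}\}$. Let $M=\max_\Lambda|f|$, and let $\lambda^\star$ be an optimal solution.

**Policy Parameterization.** We use the tabular soft-max policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, with $\theta$ unconstrained.

### 2.1 Lagrangian Duality

Let $L(\lambda,\mu)=f(\lambda)+\langle\mu,g(\lambda)\rangle$.

**Assumption 1 (Slater's condition).** There are $\tilde\lambda\in\Lambda$ and $\xi>0$ with $g_i(\tilde\lambda)\ge\xi$ for all $i$.

Convex duality gives $\mu^\star\ge0$ with $\max_\Lambda L(\cdot,\mu^\star)=f^\star$ and $\|\mu^\star\|_1\le2M/\xi$. Fix $C>\|\mu^\star\|_\infty$ and $U=[0,C]^n$, and put
$$\Phi(\lambda)=\min_{\mu\in U}L(\lambda,\mu)=f(\lambda)-C\sum_i[-g_i(\lambda)]_+ .$$
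We have $\Phi(\lambda)\le f^\star-(C-\|\mu^\star\|_\infty)\sum_i[-g_i(\lambda)]_+$. Hence the maximizers of $\Phi$ are exactly the solutions of (2.1). We call $\mu\in U$ a *best response* to $\pi$ if $L(\pi,\mu)=\Phi(\pi)$.

## 3 Safe Policy Search on Two Time Scales

Let $A(\pi,\mu)$ be the advantage function of $\pi$ for the shadow reward $\nabla_\lambda L(\lambda^\pi,\mu)$. The policy gradient theorem and the performance difference lemma [1, 30] give
$$G(\pi,\mu;s,a):=\frac{\partial L}{\partial\theta(s,a)}=d^\pi(s)\,\pi(a|s)\,A(\pi,\mu;s,a),\tag{3.1}$$
$$\langle\nabla_\lambda L(\lambda^\pi,\mu),\lambda'-\lambda^\pi\rangle=\langle\lambda',A(\pi,\mu)\rangle\qquad\text{for all }\lambda'\in\Lambda.\tag{3.2}$$
Both $A$ and $G$ are continuous on the compact set of all policies and affine in $\mu$. PDPG is the recursion
$$\theta_{t+1}=\theta_t+\alpha_t\widehat G_t,\qquad \mu_{t+1}=\mathcal P_U(\mu_t-\beta_t\widehat g_t).\tag{3.3}$$
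Write $\pi_t=\pi_{\theta_t}$. In the *exact setting*, $\widehat G_t=G(\pi_t,\mu_t)$ and $\widehat g_t=g(\pi_t)$. A *polynomial schedule* is
$$\alpha_t=c_\alpha(t+t_0)^{-u},\qquad\beta_t=c_\beta(t+t_0)^{-v},\qquad c_\alpha,c_\beta>0,\quad t_0\ge1.\tag{3.4}$$

### 3.1 Sample-based Gradients

**Assumption 2 (Estimators).** There are a constant $B$ and a bounded deterministic sequence $e_t$ such that $\|\widehat G_t\|_\infty\le B$, $\|\widehat g_t\|\le B$, $\|\mathbb E_t\widehat g_t-g(\pi_t)\|\le e_t$, and, for all $(s,a)$,
$$\sum_{a'}\widehat G_t(s,a')=0,\qquad \mathbb E_t\widehat G_t(s,a)^2\le B\pi_t(a|s),\qquad|\mathbb E_t\widehat G_t(s,a)-G(\pi_t,\mu_t;s,a)|\le e_t\pi_t(a|s).$$

Exact gradients satisfy this with $e_t=0$. For a sample-based version, let $\widehat\lambda_t$ be the empirical discounted occupancy measure of $N_t$ trajectories of length $H_t$. Set $\widehat g_t=g(\widehat\lambda_t)$ and $\widehat r_t=\nabla_\lambda L(\widehat\lambda_t,\mu_t)$. From one more trajectory, form the REINFORCE estimator
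$$\widehat G_t=\sum_{h<H_t}\nabla_\theta\log\pi_t(a_h|s_h)\sum_{k=h}^{H_t-1}\gamma^k\widehat r_t(s_k,a_k).$$

**Lemma 3.1.** These estimators satisfy Assumption 2, and $e_t\to0$ if $N_t,H_t\to\infty$. If $f$ and $g$ are affine, $N_t=1$ suffices.

### 3.2 The Limits of Hidden Concavity

The parameterization assumption of [28, 30] concerns policies $\pi_\theta(a|s)\propto e^{\psi(\theta;s,a)}$ with $\|\nabla_\theta\psi\|\le M_\psi$. Writing $\lambda(\theta)=\lambda^{\pi_\theta}$, it provides $\bar\varepsilon\in(0,1]$ and $L_\lambda<\infty$ such that every $\theta$ has a partner $\theta'$ with
$$\lambda(\theta')=(1-\bar\varepsilon)\lambda(\theta)+\bar\varepsilon\lambda^\star,\qquad\|\theta'-\theta\|\le L_\lambda\|\lambda(\theta')-\lambda(\theta)\|.\tag{3.5}$$

**Proposition 3.2.** If $|\mathcal A|\ge2$ and the policies $\pi_\theta$ are dense in the set of all policies, then (3.5) is false.

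Condition (3.5) would let the policy react to a new multiplier within a time independent of its past. A soft-max policy instead needs about as long to give up a preference as it spent acquiring it. Slowing the multiplier therefore slows the policy's reaction by the same factor.

## 4 Convergence Analysis

### 4.1 Slow multiplier

**Example 1.** Let $\mathcal S=\{0,1,2,3,\bot\}$, $\mathcal A=\{0,1\}$, $\gamma=1/2$ and $\rho=(180,54,17,180,106)/537$. Take $f(\lambda)=\langle r,\lambda\rangle$ and $g(\lambda)=\langle c,\lambda\rangle-1/3$, with the following data.

| $(s,a)$ | Next state | $r$ | $c$ |
|---|---|---|---|
| $(0,0)$ | $3$ | $179/40$ | $-179/360$ |
| $(0,1)$ | $1,2,\bot$ with probabilities $\frac35,\frac15,\frac15$ | $0$ | $0$ |
| $(1,0)$ | $\bot$ | $-3/2$ | $0$ |
| $(1,1),(3,0)$ | $2$ | $0$ | $0$ |
| $(2,1)$ | $\bot$ | $-39$ | $3$ |
| $(3,1)$ | $\bot$ | $-183/10$ | $3/2$ |
| $(2,0),(\bot,\cdot)$ | $\bot$ | $0$ | $0$ |

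Write $p_s=\pi(1|s)$, $\nu=\mu-13$, and
$$w_1=\frac{27(1+p_0)}{179},\qquad w_3=\frac{45(3-p_0)}{179},\qquad w_2=\frac{17+18p_0}{179}+w_1p_1+w_3(1-p_3).$$
The occupancies of states $1,2,3$ are $2w_1/3$, $w_2/3$ and $2w_3/3$. Therefore
$$L=\tfrac16(1-p_0)(9-\mu)-w_1(1-p_1)+w_2p_2\nu+w_3p_3(\nu+\tfrac45)-\tfrac\mu3.\tag{4.1}$$
At $\mu=61/5$ this is at most $-61/15$. Equality and $g=0$ both hold at $p=(1,1,0,179/270)$. Thus $f^\star=-61/15$ and $\mu^\star=61/5$. Assumption 1 holds with $\xi=2/3$.

Let $h_s=\partial L/\partial p_s$ and $x_s=\theta(s,1)-\theta(s,0)$. The exact update adds $2\alpha_tp_s(1-p_s)h_s$ to $x_s$. The function $\Psi(x)=x+\sinh x$ satisfies $\Psi'(x_s)=1/(2p_s(1-p_s))$. This suggests the variables
$$\kappa_t=\frac{\beta_t}{\alpha_t},\qquad y^t_s=\frac{\kappa_t}6\Psi(x_s^t),\qquad\tau_t=\frac16\sum_{k<t}\beta_k.$$
For small $\kappa_t$, they approximately follow a system that contains no step-size:
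$$\dot y_s=h_s(p,\mu),\qquad\dot\mu=-6g(p),\qquad p_s=\mathbf 1\{y_s>0\}.\tag{4.2}$$
Here $\mu$ is projected onto $[0,\infty)$. Appendix B.1 defines solutions when some $y_s=0$.

**Lemma 4.1.** System (4.2) has a unique solution from the origin. After time $6$ it has $y_0>0$, and $y_0\to\infty$. From time $6$ on, $(y_1,y_2,y_3,\mu)$ follows a periodic orbit $\Gamma$ of period $\ell=135/7$, along which $p_1p_2p_3$ runs through
$$000\to100\to110\to111\to011\to001\to000.\tag{4.3}$$
The orbit is asymptotically stable for the system with $p_0=1$. On it, $\mu\le24$ and the time average of $f$ is $f^\star-2/3$.

The optimal policy mixes $100$ and $101$, and the cycle never visits $101$.

Call a concave CMDP on the same spaces *$\varepsilon$-close* to Example 1 if its transitions, $\rho$ and $\gamma$ differ by at most $\varepsilon$, and so do $f$, $g$ and their gradients on $\{\lambda\ge0:\|\lambda\|_1\le3\}$. Let $t_*$ be the first index with $\tau_{t}\ge7$.

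**Theorem 4.2 (Slow multiplier).** Fix $\zeta\in(0,1/10)$, $\bar\alpha>0$, $C\ge25$, any $\theta_0$, and $\mu_0=0$. There is $\varepsilon_0>0$ such that the following holds on every concave CMDP that is $\varepsilon_0$-close to Example 1.

***(I)*** In the exact setting, suppose that $\sum_t\beta_t=\infty$ and that, for all $t$,
$$\alpha_t\le\bar\alpha,\qquad\kappa_t\le\varepsilon_0,\qquad|\kappa_{t+1}/\kappa_t-1|\le\varepsilon_0\beta_t.\tag{4.4}$$
Then every $\lambda$ in the convex hull of $\{\lambda^{\pi_t}:t\ge t_*\}$ satisfies
$$f^\star-f(\lambda)+\tfrac{25}2[-g(\lambda)]_+\ge\tfrac1{10}-\zeta.\tag{4.5}$$
Moreover, if $k\ge t_*$ and $l$ is the first index with $\tau_l\ge\tau_k+\ell$, then
$$\left|\frac{\sum_{t=k}^{l-1}\beta_t\,(f^\star-f(\pi_t))}{\sum_{t=k}^{l-1}\beta_t}-\frac23\right|\le\zeta.\tag{4.6}$$

***(II)*** Let Assumption 2 hold with $e_t\le\varepsilon_0$. Use (3.4) with $0<u<v<1$, or with $0<u=v<1$ and $c_\beta\le\varepsilon_0c_\alpha$. Then the probability that (4.5) and (4.6) hold over the entire infinite run tends to $1$ as $t_0\to\infty$.

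Constant step-sizes satisfy the last condition in (4.4) automatically. The choice in [28] is a constant $\alpha$ and $\beta=T^{-2/3}$. The dual bound prescribed there is at least $1+(13+61/15)/(2/3)>25$. The run covers of order $T^{1/3}$ periods, so on Example 1,
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\big(f^\star-f(\pi_t)\big)=\frac23 .$$
The neighborhood in the theorem also contains strongly concave objectives. For (3.4) with $v<1$, $\beta_t$ is asymptotically constant over a period, so (4.6) controls the unweighted average as well. Inequality (4.5) rules out every way of selecting or averaging the iterates after $t_*$. On Example 1 the estimators of Section 3.1 are unbiased once $H_t\ge3$, so part (II) applies to ordinary REINFORCE.

**Remark 4.3 (Extensions).** Replacing $(g,C)$ by $(\chi g,C/\chi)$ has the same effect on the policy as replacing $\beta_t$ by $\chi^2\beta_t$. Hence, for any $\bar\kappa$, one rescaled instance defeats all constant step-sizes with $\alpha\le\bar\alpha$ and $\beta/\alpha\le\bar\kappa$.

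Part (I) also holds for natural policy gradient with a damped Fisher matrix $\mathcal I+\varsigma I$, for each fixed $\varsigma>0$. For small $\bar\alpha$, it holds for every parameterization $p_s=\varphi(x_s)$ in which $\varphi:\mathbb R\to(0,1)$ is onto, $\varphi'>0$, and $\varphi''$ is bounded. Both claims are verified in Appendix B.3.

### 4.2 Fast multiplier

We return to a general concave CMDP. A *face* $F$ assigns a nonempty action set $F_s$ to each state. Let $\Lambda_F$ be the set of occupancy measures that use only these actions. We call the problem *regular* if, for every face, $D_F(\mu)=\max_{\Lambda_F}L(\cdot,\mu)$ has a unique minimizer on $U$.

**Lemma 4.4.** For Lebesgue-almost every $\delta\in\mathbb R^n$, the problem with constraints $g-\delta\ge0$ is regular. A linear CMDP with one constraint is regular if no deterministic policy has $g=0$. In particular, Example 1 is regular.

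For the next three lemmas, let Assumption 2 hold with $e_t\to0$, and use (3.4) with $0<v<u\le1$. View $\theta,\pi,\mu$ as piecewise constant functions of the primal time $\sigma_t=\sum_{k<t}\alpha_k$. The first lemma shows that the policy asymptotically ascends $\Phi$.

**Lemma 4.5.** Almost surely, every sequence $\sigma^j\to\infty$ has a subsequence along which, on $[0,1]$,

- $\pi(\sigma^j+\cdot)\to\pi^\infty$ uniformly, and $\mu(\sigma^j+\cdot)\to\mu^\infty$ weakly in $L^2$;
- $\theta(\sigma^j+\cdot)-\theta(\sigma^j)\to\int_0^{\cdot}G(\pi^\infty,\mu^\infty)$ uniformly.

Along such a *limit path*, at almost every time, $\mu^\infty$ is a best response to $\pi^\infty$ and
$$\tfrac{d}{d\sigma}\Phi(\pi^\infty)=\|G(\pi^\infty,\mu^\infty)\|^2.\tag{4.7}$$

The multiplier itself may keep oscillating. Regularity forces its local averages to converge.

**Lemma 4.6.** Suppose that the problem is regular. Almost surely there are $\bar\mu$ and $\bar A$ such that every limit path is constant, with $\mu^\infty=\bar\mu$, $G(\pi^\infty,\bar\mu)=0$ and $A(\pi^\infty,\bar\mu)=\bar A$.

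So far the limit is only known to be optimal on its own face. The last lemma shows that no better action has been discarded.

**Lemma 4.7.** In the setting of Lemma 4.6, $\bar A(s,a)\le0$ for all $(s,a)$, almost surely.

**Theorem 4.8 (Fast multiplier).** Consider a regular concave CMDP, and let Assumptions 1 and 2 hold with $e_t\to0$. Run PDPG from any $\theta_0$ and $\mu_0\in U$, with any schedule (3.4) such that $0<v<u\le1$. Almost surely, every accumulation point of $(\pi_t)$ solves (2.1). In particular,
$$f(\pi_t)\to f^\star,\qquad[-g_i(\pi_t)]_+\to0\quad(i=1,\dots,n).$$

On Example 1, PDPG with REINFORCE thus converges to the optimal policy when $(u,v)=(0.9,0.6)$. With $(u,v)=(0.6,0.9)$ and large $t_0$, it stays suboptimal forever with high probability. Both schedules satisfy the Robbins–Monro conditions.

## 5 Zero Constraint Violation

In [28], a pessimistic shift of the constraint is used to cancel the average violation. Drawing the shift at random also guarantees regularity.

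**Theorem 5.1.** Let Assumptions 1 and 2 hold with $e_t\to0$. Let $0<\bar\delta\le\xi/2$ and $C>4M/\xi$. Draw $\delta$ uniformly from $(0,\bar\delta)^n$, and run PDPG for the constraints $g-\delta\ge0$ with a schedule as in Theorem 4.8. Almost surely, $g(\pi_t)>0$ for all sufficiently large $t$, and
$$\lim_{t\to\infty}\big(f^\star-f(\pi_t)\big)\le2M\bar\delta/\xi .$$

## 6 Conclusion

The order of the two time scales decides whether soft-max PDPG is a correct algorithm. The customary order fails on an open set of problems that contains a linear CMDP with one constraint. The opposite order gives last-iterate global convergence for general concave CMDPs.

Theorem 4.8 is asymptotic. A worst-case polynomial rate should not be expected in view of [15], but instance-dependent rates remain open. We also do not know whether regularity can be dropped. Theorem 4.2 does not cover the borderline exponent $v=1$, or normalized updates such as the variance-reduced method of [28].

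---

# Supplementary Materials

We use Freedman's inequality [14] in the following form. If a martingale $(W_k)$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$, then
$$\mathbb P\big(\sup_k|W_k|\ge x\big)\le2\exp\big(-x^2/(2V+2bx)\big).\tag{F}$$

## Appendix A. Supplementary Materials for Section 3

### A.1 Proof of Lemma 3.1

The $(s,a)$ entry of the score is $\mathbf 1\{s_h=s\}(\mathbf 1\{a_h=a\}-\pi_t(a|s))$. It sums to zero over $a$, is bounded by $1$, and has expected absolute value at most $2\pi_t(a|s)$.

Let $\bar r$ be a uniform bound on the shadow rewards, and put $B_0=\bar r/(1-\gamma)^2$. Then $|\widehat G_t(s,a)|\le B_0$ and $\mathbb E_t\widehat G_t(s,a)^2\le2B_0^2\pi_t(a|s)$. Given $\widehat r_t$, the mean of $\widehat G_t(s,a)$ is
$$\pi_t(a|s)\sum_{h<H_t}\gamma^h\,\mathbb P(s_h=s)\,A_{H_t-h}(s,a),$$
where $A_m$ is the $m$-step advantage for $\widehat r_t$. This advantage differs from $A(\pi_t,\mu_t)$ by $\mathcal O(\gamma^m+\|\widehat r_t-\nabla_\lambda L(\lambda^{\pi_t},\mu_t)\|_\infty)$.

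Finally, $\mathbb E_t\|\widehat\lambda_t-\lambda^{\pi_t}\|=\mathcal O(N_t^{-1/2}+\gamma^{H_t})$, and $g$ and $\nabla_\lambda L$ are uniformly continuous. Hence $e_t\to0$. In the affine case, only the truncation produces bias. ∎

### A.2 Proof of Proposition 3.2

Choose $(s,a)$ with $\lambda^\star(s,a)>0$. By (3.5), $\pi_{\theta'}(a|s)\ge(1-\gamma)\bar\varepsilon\lambda^\star(s,a)$ and $\|\theta'-\theta\|\le2L_\lambda/(1-\gamma)$. Since $\log\pi_\theta(a|s)$ is $2M_\psi$-Lipschitz,
$$\pi_\theta(a|s)\ge(1-\gamma)\bar\varepsilon\lambda^\star(s,a)\,e^{-4M_\psi L_\lambda/(1-\gamma)}\qquad\text{for every }\theta.$$
This contradicts density. ∎

## Appendix B. Supplementary Materials for Section 4.1

### B.1 Proof of Lemma 4.1

Differentiating (4.1) gives
$$h_1=w_1(1+p_2\nu),\qquad h_2=w_2\nu,\qquad h_3=w_3\big(\tfrac45+(1-p_2)\nu\big),$$
$$h_0=\frac{\mu-9}6+\frac{-27(1-p_1)+\big(18+27p_1-45(1-p_3)\big)p_2\nu-45p_3(\nu+\frac45)}{179}.\tag{B.1}$$

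Fix any $K\ge1$. A *solution* of (4.2) is a Lipschitz path $(y,X)$ with $X(0)\ge0$, together with $\mu(\tau)=X(\tau)+\max_{\tau'\le\tau}[-X(\tau')]_+$, such that almost everywhere
$$(\dot y,\dot X)\in\operatorname{conv}\big\{\big((\phi_sh_s(p,\mu))_s,\,-6g(p)\big)\big\}.\tag{B.2}$$
The hull is over $p\in[0,1]^4$ and $\phi\in[1/K,K]^4$ with $p_s=\mathbf 1\{y_s>0\}$ and $\phi_s=1$ whenever $y_s\ne0$.

The function $h_s$ does not depend on $p_s$. So if exactly one coordinate $y_s$ vanishes and $h_s\neq0$, every solution crosses $y_s=0$ immediately. We call this a *simple crossing*. Solutions are unique and depend continuously on their initial data as long as all crossings are simple.

**Step 1: the cycle.** Set $p_0=1$ and $(Y_1,Y_2,Y_3)=(179y_1/54,\ 179y_2,\ 179y_3/90)$. Then
$$\dot Y_1=1+p_2\nu,\qquad\dot Y_2=\big(35+54p_1+90(1-p_3)\big)\nu,\qquad\dot Y_3=\tfrac45+(1-p_2)\nu.$$
Start from $Y=(-6,-120,0)$ and $\mu=0$. The multiplier rises at rate $2$ until time $12$, falls at rate $4$ until time $18$, and stays at $0$ for the rest of the period. Direct integration gives the following table, where $Y$ is evaluated at the end of each phase.

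| Phase ends at | $p_1p_2p_3$ | $-179f$ | $179(g+\frac13)$ | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|---|---|---|
| $T_1=6$ | 000 | 54 | 0 | $0$ | $-5370$ | $-186/5$ |
| $T_2=12$ | 100 | 0 | 0 | $6$ | $0$ | $-12/5$ |
| $T_3=15$ | 110 | 2327 | 179 | $24$ | $2685$ | $0$ |
| $T_4=37/2$ | 111 | 2255 | 179 | $0$ | $475/2$ | $14/5$ |
| $T_5=1731/91$ | 011 | 1607 | 125 | $-570/91$ | $0$ | $1464/455$ |
| $T_6=135/7$ | 001 | 1152 | 90 | $-6$ | $-120$ | $0$ |

In each phase, the coordinates that should be negative are convex and those that should be positive are concave. Hence there are no further zeros. All six crossings are simple, and the final point equals the initial point. Weighting the values of $f$ by the phase lengths gives the average $-71/15=f^\star-2/3$.

**Step 2: stability.** On $\Gamma$, the multiplier reaches zero at time $18$, strictly between $T_3$ and $T_4$. Every nearby solution therefore reaches the section $\{Y_3=0,\ \mu=0\}$ near $(Y_1,Y_2)=(-6,-120)$.

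Start on this section at $(Y_1,Y_2)=(-q_1,-q_2)$. Let $T_i$ now denote the perturbed switching times, and put $S(\tau)=\int_0^\tau\nu$ and $S_i=S(T_i)$. Then
$$S(\tau)=\begin{cases}\tau^2-13\tau-3[\tau-T_2]_+^2,&\tau\le3T_2/2,\\[2pt] \tfrac32T_2^2-13\tau,&3T_2/2\le\tau\le T_6.\end{cases}$$
The first two switching conditions read $T_1=q_1$ and $179S_2=q_2+54S_1$. Since $S'(12)=11\ne0$, the pair $(T_1,T_2)$ is a smooth coordinate system on the section.

Write $\Delta_5=T_5-T_4$ and $\Delta_6=T_6-T_5$. The other switching conditions and the return point $(q_1',q_2')$ are given by
$$T_3=-\tfrac54S_2,\qquad12T_4=\tfrac32T_2^2-S_2-T_1,\qquad455\Delta_5=90(S_3-S_2)-89(T_4-T_1),$$
$$61\Delta_6=4(T_4+\Delta_5-T_3),\qquad q_1'=12\Delta_5-\Delta_6,\qquad q_2'=455\Delta_6.$$
Differentiating at $(T_1,T_2)=(6,12)$ gives
$$dT_3=-\tfrac{55}4dT_2,\qquad d(S_3-S_2)=\tfrac{83}4dT_2,\qquad12\,dT_4=25\,dT_2-dT_1,$$
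$$5460\,d\Delta_5=1157\,dT_1+20185\,dT_2,\qquad83265\,d\Delta_6=702\,dT_1+106635\,dT_2.$$
Also $dT_1'=12\,d\Delta_5-d\Delta_6$ and $1969\,dT_2'=455\,d\Delta_6-54\,dT_1'$. The Jacobian of the return map is therefore
$$\begin{pmatrix}\frac{773}{305}&\frac{2628}{61}\\[3pt]-\frac{40572}{600545}&-\frac{106367}{120109}\end{pmatrix},\qquad\operatorname{tr}=\frac{990202}{600545},\qquad\det=\frac{400025}{600545}.$$
Since $0<\det<1$ and $|\operatorname{tr}|<1+\det$, both eigenvalues lie in the open unit disc. They are about $0.94$ and $0.71$. Thus $\Gamma$ is asymptotically stable.

**Step 3: the origin leads to the cycle.** Near the origin, $h_2<0$ for every $p$, so $y_2$ becomes negative at once. With $p_2=0$, we get $h_1>0$ and $h_3<0$, and then $h_0=(\mu-9)/6<0$. Every solution therefore begins with $p=(0,1,0,0)$, where $g=-1/2$. During this phase,
$$\mu=3\tau,\quad y_0=\tfrac14\tau(\tau-6),\quad Y_1=\tfrac\tau2,\quad Y_2=179\big(\tfrac32\tau^2-13\tau\big),\quad Y_3=\tfrac32\big(\tfrac32\tau^2-\tfrac{61}5\tau\big).$$
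The first crossing is that of $y_0$, at $\tau=6$, and it is simple. At that moment $\mu=18$ and $Y=(3,-4296,-144/5)$. This is exactly the point of $\Gamma$ at cycle time $9$.

**Step 4: $y_0$ stays positive.** In the six phases, the numerator of the last fraction in (B.1) equals $-27,0,0,-36,288,522$. Hence $6h_0\ge\mu-41/4$ on $\Gamma$.

In cycle time, let $I(\tau)=\int_9^\tau(\mu-41/4)$. This function increases initially and has one local minimum per period. The first is at $\ell+41/8$, with value
$$135-\tfrac{41}4\cdot\tfrac{72}7-\big(\tfrac{41}8\big)^2>3 .$$
Each period adds $216-\frac{41}4\ell>18$ to $I$. So $y_0\ge I/6>0$ and $y_0\to\infty$. ∎

### B.2 Approximate Trajectories

Fix $K\geq1$ and $C\ge25$. Consider time steps $\omega_t\le\varepsilon$ with $\sum_t\omega_t=\infty$, times $\tau_t=\sum_{k<t}\omega_k$, and sequences $y^t\in\mathbb R^4$, $p^t\in[0,1]^4$, $\phi^t\in[1/K,K]^4$ and $z^t\in\mathbb R^5$. They form an *$(\varepsilon,R)$-trajectory* if $\|y^0\|_\infty\le\varepsilon$, $\mu_0=0$, and the following hold.

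- **(a)** If $|y^t_s|\ge\varepsilon$, then $|p^t_s-\mathbf 1\{y^t_s>0\}|\le\varepsilon$ and $|\phi_s^t-1|\le\varepsilon$.
- **(b)** If $|y^t_s|\le R$, then $y_s^{t+1}=y_s^t+\omega_t\phi^t_sh_s(p^t,\mu_t)+z_s^t$. If $y^t_s>R$, then $y_s^{t+1}\ge R/2$.
- **(c)** $\mu_{t+1}=\mathcal P_{[0,C]}(\mu_t-6\omega_tg(p^t)+z^t_4)$.
- **(d)** $\|\sum_{t=k}^{l-1}z^t\|_\infty\le\varepsilon$ whenever $\tau_l-\tau_k\le1$.

**Lemma B.1.** For every $\eta\in(0,1/2)$ there are $R$ and $\varepsilon$ such that every $(\varepsilon,R)$-trajectory has two properties after time $7$. First, $p^t_0\ge1-\eta$. Second, on every time interval of length $2\ell$, the path $(y_1,y_2,y_3,\mu)$ is within $\eta$ of some time shift of the periodic solution.

*Proof.* **Bounded intervals.** Take segments of bounded duration with $\varepsilon\to0$ and convergent initial points. Stop them when $\|y\|_\infty>R$ or $\mu>24.5$.

By (d), the sums of the $z^t$ vanish uniformly. Once they are removed, the interpolated paths of $y$ and of the unprojected dual sum $X$ are uniformly Lipschitz. A subsequence therefore converges uniformly, with weakly convergent derivatives. Recursion (c) expresses $\mu$ through $X$ by the formula in B.1, which is continuous in the uniform norm. The right side of (B.2) is convex, compact and upper semicontinuous. By (a), it contains the weak limit of the derivatives, as in the convergence theorem of [4, Section 1.4]. So the limit is a solution.

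Consequently, wherever solutions are unique and stay strictly within the stopping bounds, trajectories follow them as $\varepsilon\to0$, uniformly over compact sets of initial points. The same argument applies to $(y_1,y_2,y_3,\mu)$ alone, with $p_0=1$, on segments where $y_0\ge1$. Time integrals of continuous functions of $(p,\phi,\mu)$ also converge, because the solutions we use have finitely many crossings on bounded intervals.

**Choice of constants.** By Steps 2 and 4 of B.1, there are $r>0$ and a multiple $\Theta$ of $\ell$ such that every solution with $p_0=1$ that starts within $r$ of $\Gamma$

1. is within $\eta/2$ of a shift of the periodic solution on each interval of length $2\ell$;
2. is within $r/2$ of $\Gamma$ at time $\Theta$;
3. satisfies $\int_0^\Theta h_0\ge2$.

Put $\Theta'=\Theta+2\ell+1$, $D=K\Theta'\max|h_0|$ and $R_0=D+2$. Choose a time $\tau^\circ\ge7$ at which the solution from the origin has $y_0\ge R_0+1$. Take $R\ge2(R_0+D+1)$ strictly larger than $\|y\|_\infty$ along that solution up to time $\tau^\circ+\Theta'$, and on the unit neighborhood of $\Gamma$.

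**Induction.** Call an index *good* if $(y_1,y_2,y_3,\mu)$ is within $r$ of $\Gamma$ and $y_0\ge R_0$. For small $\varepsilon$, the first paragraph gives the claim up to time $\tau^\circ+\Theta'$ and shows that the first index after time $\tau^\circ$ is good.

Let $k$ be good, and let $\tau_l-\tau_k\le\Theta'$. If $y_0^t>R$ for some $t\in[k,l)$, then starting from the last such $t$ gives $y_0^l\ge R/2-D-1\ge R_0$. Otherwise,
$$y_0^l\ge y_0^k+\sum_{t=k}^{l-1}\omega_t\phi_0^th_0(p^t,\mu_t)-1\ge1.$$
So $y_0\ge1$ throughout this window, and the trajectory follows a solution with properties 1–3. At the first $l$ with $\tau_l\ge\tau_k+\Theta$, it is within $r$ of $\Gamma$, and the sum above is at least $1$. Hence $l$ is good in both cases. Consecutive windows overlap by more than $2\ell$, which completes the proof. ∎

### B.3 Proof of Theorem 4.2

Fix a small $\eta$, and take $R$ and $\varepsilon\le\eta$ from Lemma B.1. We show that PDPG produces an $(\varepsilon,R)$-trajectory with $\omega_t=\beta_t/6$. Set $z_s^t=0$ when $|y_s^t|>R$. Let $\tilde h_s$ and $\tilde g$ refer to the perturbed problem. They converge uniformly to $h_s$ and $g$ as $\varepsilon_0\to0$, whatever the policy at $\bot$.

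**Exact setting.** By the mean value theorem, for some $x'$ between $x^t_s$ and $x_s^{t+1}$,
$$y_s^{t+1}=\frac{\kappa_{t+1}}{\kappa_t}\big(y_s^t+\omega_t\phi_s^t\tilde h_s\big),\qquad\phi_s^t=\frac{\Psi'(x')}{\Psi'(x_s^t)}.$$
Since $|\Psi''|\le\Psi'$, we have
$$|\log\phi^t_s|\le2\bar\alpha\,p_s^t(1-p_s^t)\max|\tilde h_s|.$$
This determines $K$ from $\bar\alpha$ and $C$ alone. If $|y^t_s|\ge\varepsilon$, then $|\Psi(x^t_s)|\ge6\varepsilon/\varepsilon_0$, which gives (a) for small $\varepsilon_0$. By (4.4), $\|z^t\|_\infty/\omega_t\to0$ uniformly as $\varepsilon_0\to0$. Properties (b)–(d) follow. The bounds on $\omega_t$ and $y^0$ follow from $\kappa_t\le\varepsilon_0$.

**Sample-based setting.** For large $t_0$, the stated schedules satisfy (4.4). Take $\phi^t=1$, and write $\widehat G=\widehat G_t(s,1)=-\widehat G_t(s,0)$. Taylor's formula gives
$$W_t:=\frac{\kappa_t}6\big(\Psi(x_s^{t+1})-\Psi(x_s^t)\big)=\omega_t\,\frac{\widehat G+\mathcal O(\alpha_t\widehat G^2)}{p_s^t(1-p_s^t)}.$$
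Applying Assumption 2 to the less likely action yields
$$\mathbb E_tW_t=\omega_t\big(\tilde h_s+\mathcal O(e_t+B\alpha_t)\big).$$
Because $\Psi'\le2+|\Psi|$, we have $|W_t|=\mathcal O(\alpha_t(1+|y_s^t|))$. This gives the second part of (b) for large $t_0$. When $|y^t_s|\le R$, the same inequality shows that $\kappa_t\Psi'(x^t_s)$ is bounded, so
$$|W_t|=\mathcal O(\alpha_t),\qquad\mathbb E_tW_t^2=\mathcal O\big(\omega_t^2\Psi'(x_s^t)\big)=\mathcal O(\alpha_t\omega_t).$$
The dual noise obeys the same bounds.

The contributions to (d) from the conditional means and from the change in $\kappa_t$ total at most $\varepsilon/2$ when $\varepsilon_0$ is small and $t_0$ is large. By (F), the martingale part exceeds $\varepsilon/2$ on the window starting at $k$ with probability at most $10e^{-c/\alpha_k}$, where $c>0$ does not depend on $k$ or $t_0$. The sum of these probabilities over all $k$ tends to zero as $t_0\to\infty$.

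**Conclusion.** On $\Gamma$, the coordinates $y_s$ vanish one at a time and only at six instants. By Lemma B.1 and (a), as $\eta\to0$, all $p^t$ with $t\ge t_*$ approach the six edges of (4.3) uniformly. The time spent per period near each vertex approaches its value in the table. This gives (4.6).

The table also shows that, for the functions of Example 1,
$$f+\tfrac{25}2g\le-\tfrac{25}6=f^\star-\tfrac1{10}$$
at all six vertices. The left side is affine in each $p_s$ and affine in $\lambda$. The bound therefore extends to the edges and, up to a vanishing error, to the convex hull of the iterates' occupancy measures. This gives (4.5).

For the perturbed problem, $f$, $g$ and $\lambda^\pi$ change by $o(1)$ as $\varepsilon_0\to0$. So does the optimal value: use $\mu=61/5$ for the upper bound, and take $p_3$ slightly above $179/270$ for the lower bound. ∎

**Verification of Remark 4.3.** The Fisher block at state $s$ has eigenvalue $2d^\pi(s)p_s(1-p_s)$ in the gradient direction. The damped natural gradient step is thus a gradient step of size $\alpha_t/\varsigma$, multiplied by $\varsigma/(\varsigma+2d^\pi(s)p_s(1-p_s))$. This factor is bounded below and tends to $1$ as $|x_s|\to\infty$, so it can be included in $\phi_s^t$.

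For $p_s=\varphi(x_s)$, use $\Psi(x)=\int_0^x1/\varphi'$. Bounded $\varphi''$ gives $\Psi(x_s^{t+1})-\Psi(x_s^t)=\alpha_t\tilde h_s(1+\mathcal O(\alpha_t))$. For small $\bar\alpha$, this error can be included in $z^t$.

## Appendix C. Supplementary Materials for Section 4.2

### C.1 Proof of Lemma 4.4

For each face, the function $\delta\mapsto\min_{\mu\in U}\{D_F(\mu)-\langle\mu,\delta\rangle\}$ is finite and concave, hence differentiable almost everywhere. The negative of any minimizer is a supergradient. So the minimizer is unique at points of differentiability. There are finitely many faces, which proves the first claim.

In the linear case with one constraint, $D_F$ is a maximum of finitely many lines. Their slopes are the values of $g$ at deterministic policies. If no slope is zero, the minimizer is unique. In Example 1, $179g$ at a deterministic policy is an integer minus $179/3$ or minus $179/2$, so it is nonzero. ∎

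### C.2 Proof of Lemma 4.5

Let $(m_t)$ be a bounded martingale difference sequence. By (F) and the Borel–Cantelli lemma, almost surely
$$\sup\Big\{\Big|\sum_{t=k}^{l-1}\alpha_tm_t\Big|:\ \sigma_l-\sigma_k\le2\Big\}\to0\qquad(k\to\infty),\tag{C.1}$$
because $\sum_ke^{-c/\alpha_k}<\infty$ for every $c>0$. Apply this to the entries of $\widehat G_t-\mathbb E_t\widehat G_t$. Uniformly in $\sigma\in[0,1]$, we get
$$\theta(\sigma^j+\sigma)-\theta(\sigma^j)=\int_{\sigma^j}^{\sigma^j+\sigma}G(\pi,\mu)+o(1).$$
The Arzelà–Ascoli theorem and weak compactness give the subsequence. The integral passes to the limit because $G$ is affine in $\mu$.

It follows that $\pi^\infty(\sigma)$ is proportional, at each state, to $\pi^\infty(0)\exp(\int_0^\sigma G)$. Thus $\dot\pi^\infty=JG$ almost everywhere, where $J$ is block diagonal with blocks $\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$. Note also that $G=J\nabla_\pi L$.

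For each vertex $\mu'$ of $U$, nonexpansiveness of the projection gives
$$\alpha_t\langle\mu_t-\mu',\widehat g_t\rangle\le\frac{\alpha_t}{2\beta_t}\big(\|\mu_t-\mu'\|^2-\|\mu_{t+1}-\mu'\|^2\big)+\frac{\alpha_t\beta_tB^2}2.$$
The ratio $\alpha_t/\beta_t$ decreases to zero. Over a window that starts at $k$ and has primal length at most $2$, the right side sums to at most $nC^2\alpha_k/(2\beta_k)+\beta_kB^2$, which tends to zero. By (C.1) and $e_t\to0$,
$$\int_I\langle\mu^\infty-\mu',g(\pi^\infty)\rangle\le0$$
for every interval $I\subset[0,1]$. So $\mu^\infty$ is a best response almost everywhere.

Fix a time $\sigma$ at which this holds, $\dot\pi^\infty=JG$, and the Lipschitz function $\Phi(\pi^\infty)$ is differentiable. The function $L(\pi^\infty(\cdot),\mu^\infty(\sigma))-\Phi(\pi^\infty(\cdot))$ is nonnegative and vanishes at $\sigma$. Its derivative there is zero, so
$$\tfrac d{d\sigma}\Phi(\pi^\infty)=\langle\nabla_\pi L,JG\rangle=\|G\|^2.\qquad∎$$

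### C.3 Proof of Lemma 4.6

Let $\mathcal Z$ be the compact set of pairs $(\pi,\mu)$ such that $\mu$ is a best response to $\pi$ and $G(\pi,\mu)=0$.

**Step 1: on $\mathcal Z$, the support of $\pi$ determines $\Phi$, $\mu$ and $A$.** Let $F$ be that support. By (3.1), $A(\pi,\mu)$ vanishes on $F$. By (3.2) and concavity, $\lambda^\pi$ maximizes $L(\cdot,\mu)$ on $\Lambda_F$. So $(\lambda^\pi,\mu)$ is a saddle point on $\Lambda_F\times U$. Hence $\mu$ is the unique minimizer of $D_F$, and $\Phi(\pi)=\min_UD_F$.

Let $(\pi',\mu)\in\mathcal Z$ have the same support. By (3.2), the tangent plane of $L(\cdot,\mu)$ at $\lambda^\pi$ also touches the graph at $\lambda^{\pi'}$. The two gradients therefore coincide, as in [19]. Call this common shadow reward $r$. The value functions of both policies satisfy
$$V(s)=r(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V(s')\qquad\text{for all }s\text{ and }a\in F_s.$$
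This system has at most one solution. Thus $A(\pi,\mu)=A(\pi',\mu)$.

**Step 2: $\Phi(\pi_t)$ converges.** Suppose not. By Step 1, $\Phi$ takes finitely many values on $\mathcal Z$. Choose an interval $[c-\eta,c+\eta]$ that avoids them and lies strictly between $\liminf\Phi(\pi_t)$ and $\limsup\Phi(\pi_t)$. By compactness, $\|G(\pi,\mu)\|^2\ge c'>0$ whenever $\mu$ is a best response and $|\Phi(\pi)-c|\le\eta$.

By (4.7), a limit path that starts with $\Phi\ge c$ keeps $\Phi\ge c$ and ends with $\Phi\ge c+\min\{\eta,c'\}$. By Lemma 4.5, every sufficiently late unit window that starts with $\Phi\ge c$ therefore stays above $c-\eta$ and ends with $\Phi\ge c$. Induction gives $\liminf\Phi(\pi_t)\ge c-\eta$, a contradiction.

**Step 3: identification of the limit.** By Step 2 and (4.7), $G=0$ almost everywhere along every limit path. Hence $\pi^\infty$ is constant and $(\pi^\infty,\mu^\infty)\in\mathcal Z$ almost everywhere.

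Let $\Omega$ be the set of accumulation points of $(\pi_t)$. It is compact, and it is connected because $\pi_{t+1}-\pi_t\to0$. By Step 1, each $\pi\in\Omega$ has exactly one $\mu$ with $(\pi,\mu)\in\mathcal Z$. The map $\pi\mapsto(\mu,A(\pi,\mu))$ has a closed graph and finite range. It is therefore continuous, and so constant on $\Omega$. ∎

### C.4 Proof of Lemma 4.7

Fix $(s,a)$ and a positive integer $N$. Let $\mathcal E$ be the event
$$\sum_{a'}\bar A(s,a')+N\bar A(s,a)>0.$$
If $\bar A(s,a)>0$, then $\mathcal E$ holds for some $N$. It therefore suffices to show that $\mathbb P(\mathcal E)=0$. Define
$$R_t=\sum_{a'}e^{-\theta_t(s,a')}+Ne^{-\theta_t(s,a)},\qquad Z_t=\sum_{a'}e^{\theta_t(s,a')}.$$
By Assumption 2, $\sum_{a'}\theta_t(s,a')$ does not depend on $t$. By Jensen's inequality, $Z_t$ is then bounded below by a positive constant.

Every action satisfies $e^{-\theta_t(s,a')}\pi_t(a'|s)=1/Z_t$. A second-order expansion, (3.1) and Assumption 2 give, with $A_t=A(\pi_t,\mu_t)$,
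$$b_t:=\mathbb E_t[R_{t+1}-R_t]=-\frac{\alpha_t}{Z_t}\Big[d^{\pi_t}(s)\Big(\sum_{a'}A_t(s,a')+NA_t(s,a)\Big)+\mathcal O(e_t+\alpha_t)\Big].$$

By Lemmas 4.5 and 4.6, the oscillation of $\theta$ on the window $[j,j+1]$ tends to zero. So $Z$ is constant there up to a factor $1+o(1)$. Since $A$ is affine in $\mu$, the same lemmas show that, on $\mathcal E$,
$$\limsup_{j\to\infty}\ Z(j)\sum_{t:\,j\le\sigma_t<j+1}b_t\le-\rho(s)\Big(\sum_{a'}\bar A(s,a')+N\bar A(s,a)\Big)<0.$$
Partial sums within a window are uniformly bounded, because $1/Z_t$ is bounded. Hence $\sup_T\sum_{t\le T}b_t<\infty$ almost surely on $\mathcal E$.

For a positive integer $m$, let $T_m$ be the first $T$ with $\sum_{t\le T}b_t>m$. The process
$$R_{T\wedge T_m}+m-\sum_{t<T\wedge T_m}b_t$$
is a martingale and is at least $R_{T\wedge T_m}\ge0$. It is therefore almost surely bounded. On $\mathcal E$, some $T_m$ is infinite, so $\sup_tR_t<\infty$.

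Thus, almost surely on $\mathcal E$, all logits at $s$ are bounded below. Their sum is constant, so they are also bounded above. Every accumulation point of $(\pi_t)$ then has full support at $s$, and $G=0$ forces $\bar A(s,\cdot)=0$. This contradicts the definition of $\mathcal E$. ∎

### C.5 Proof of Theorem 4.8

Let $\pi$ be an accumulation point of $(\pi_t)$. By Lemmas 4.5–4.7, $\bar\mu$ is a best response to $\pi$ and $A(\pi,\bar\mu)\le0$. Concavity and (3.2) give
$$f^\star\le L(\lambda^\star,\bar\mu)\le L(\lambda^\pi,\bar\mu)+\langle\lambda^\star,A(\pi,\bar\mu)\rangle\le\Phi(\pi).$$
So $\pi$ maximizes $\Phi$, and by Section 2.1 it solves (2.1). The two limits follow from compactness of the policy set. ∎

## Appendix D. Supplementary Materials for Section 5

### D.1 Proof of Theorem 5.1

The tightened problem has Slater slack at least $\xi/2$, so its optimal multipliers are bounded by $4M/\xi<C$. By Lemma 4.4, it is almost surely regular. Apply Theorem 4.8 conditionally on $\delta$. Then $\liminf_tg_i(\pi_t)\ge\delta_i>0$ for each $i$, and $f(\pi_t)$ converges to the optimal value of the tightened problem.

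By concavity, the point $(1-\bar\delta/\xi)\lambda^\star+(\bar\delta/\xi)\tilde\lambda$ is feasible for that problem and has objective value at least $f^\star-2M\bar\delta/\xi$. ∎
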